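\documentclass[draftcls,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\def\mc{\mathcal}
\def\R{\mathbb{R}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When Timing Alone Gives Finite-Time Stability, and What This Concedes to Denial of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a feedback law is given, that the actuator holds its last value, and that only the transmission instants can be designed. This paper asks when that freedom is enough for finite-time stability. A dichotomy is proved for irreducible linear loops of any order that have no nonzero equilibrium, under a generic simple-zero condition and an upper bound on the inter-event times. In the first case, every matrix is the transition matrix of some sampling schedule, up to a positive factor, and in particular one finite schedule brings all states to zero. In the second case, all schedules share a Perron property and no triggering rule can guarantee more than a fixed exponential rate. The same alternative decides local finite-time stability for smooth loops whose linearization meets these conditions. For non-Lipschitz homogeneous feedback on integrator chains, under two pointwise conditions on the feedback, a bounded number of transmissions suffices at high gain. For odd homogeneous stabilizers of the double integrator, the exact condition is found. The mechanisms tolerate Denial of Service (DoS) of limited frequency and duration. However, a linear loop in the above class admits a finite-time trigger if and only if jamming its continuous feedback can impose every invertible transition matrix, up to a positive factor.

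\textit{Keywords:} Finite-time stability, Event-triggered control, Zeno behavior, Denial-of-Service, Matrix semigroups, Homogeneous systems
\end{abstract}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{N}{etworked} controllers are commonly designed in two steps. A feedback law is chosen as if communication were perfect, and a triggering mechanism is then added to decide when its value is sent to the actuator \cite{tabuada}. A Denial-of-Service (DoS) attacker acts on the same variable as this mechanism. It alters no data, but it influences when the actuator is updated \cite{dt15,dt16}. It is therefore of interest to both sides to know how much can be done to a plant through timing alone.

\textit{Motivation:} Doostmohammadian and Meskin \cite{dm} asked for a Zeno-free mechanism that keeps a given loop finite-time stable (FTS), first without attack and then under DoS. Their rule bounds the sampling error by a function of the state that vanishes at the origin, and they show it to be Zeno-free almost everywhere. The origin is an essential exception. If a solution first reached it after a last event $t_j$, the error bound would force $x(t_j)=0$. Hence every nonzero solution that settles under this rule generates infinitely many events. This leaves open whether some other rule can succeed with the same feedback, and if so, for which loops.

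\textit{Literature review:} Finite-time convergence of a continuous autonomous loop requires non-Lipschitz dynamics \cite{bb00} and is usually obtained from homogeneity of negative degree \cite{bb05,hong}. The inter-event times of homogeneous triggers then shrink with the state, by the scaling law of \cite{anta}. Proskurnikov and Mazo \cite{pm} note that their dwell-time guarantee fails for finite-time controllers and leave that case open. The design in \cite{wgz} avoids Zeno behavior by requiring finite-time convergence only to a neighborhood of the origin. Exact convergence with finitely many samples is classical when the \emph{values} of the input are designed, either by matching a deadbeat gain to the period (see, e.g., \cite{kk}) or by varying an output gain \cite{aw}. With a fixed gain, it is known that mixing sampling periods can create or destroy stability \cite{hetel}. For single integrators, step sizes equal to the reciprocal Laplacian eigenvalues give finite-time consensus \cite{kibangou}, but there all transition matrices commute. On the attack side, \cite{sc} studies reachability with a jammed input, and \cite{haroon} studies sparse jamming schedules that crash a self-triggered loop.

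The closest mathematical work concerns semigroups of invertible matrices. San Martin and Tonelli \cite{sm,smt} described semigroups with interior through their action on flags, and Castelani et al.\ \cite{ccsv} expressed the obstruction to controllability of bilinear systems by invariant cones in exterior powers. Lemma~\ref{lem_open} and the first step of Lemma~\ref{lem_gap} below are versions of that theory, proved here in the form needed. It does not address arrival at the origin, which no invertible matrix can produce. The new ingredient is the analysis of the sampling intervals at which the transition matrix becomes singular.

\textit{Contribution:} The main result, Theorem~\ref{thm_main}, is an all-or-nothing law for linear loops satisfying Assumptions~\ref{ass_irr} and~\ref{ass_simple}, with any number of states and inputs. Either timing assigns the whole transition matrix up to a positive factor, or a positivity property limits every mechanism to a fixed exponential rate. Theorem~\ref{thm_smooth} turns this into a necessary and sufficient condition for smooth loops with such a linearization. When the condition holds, a smooth plant under smooth feedback becomes FTS with a positive minimum inter-event time. Theorems~\ref{thm_hom} and~\ref{thm_plane} treat homogeneous non-Lipschitz feedback on integrator chains, with a sufficient condition for every order and an exact one for odd feedback in order two. In particular, some standard finite-time controllers admit no Zeno-free finite-time trigger. Theorem~\ref{thm_dos} gives the DoS tolerance of the mechanisms. Theorem~\ref{thm_attack} shows that, in the above linear class, the loops that admit a finite-time trigger are exactly those that a jammer can take over.

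\section{The Framework}\label{sec_frame}
\subsection{Finite-Time Stability Under Sampling}
Consider the sample-and-hold loop
\begin{equation}\label{eq_loop}
\dot x(t)=f\big(x(t),\psi(x(t_j))\big),\qquad t\in[t_j,t_{j+1}),\quad t_0=0,
\end{equation}
with $x\in\R^n$, $f(0,0)=0$ and $\psi(0)=0$. The plant $f$ and the feedback $\psi$ are given. A \emph{mechanism} is any rule that selects the increasing instants $t_j$. It may use the model, the time and the past of the state. It is \emph{Zeno-free} if the instants never accumulate in finite time. If they do accumulate, the solution is considered up to the accumulation time, and is continued by zero if it has reached the origin by then. Once the zero state has been sampled, no further transmission is needed.

\begin{defn}
A mechanism makes \eqref{eq_loop} \emph{FTS} if the origin is Lyapunov stable and there is $T<\infty$ such that every solution starting in some neighborhood of the origin satisfies $x(t)=0$ for $t\ge T$.
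\end{defn}

\subsection{Background on Sampled Linear Loops}
Let $f(x,u)=Ax+Bu$, $\psi(x)=Kx$ and $A_c=A+BK$. Holding a sample for a time $\tau$ multiplies the state by
\[
M(\tau)=e^{A\tau}+\int_0^\tau e^{As}\,ds\,BK .
\]
Put $d(\tau)=\det M(\tau)$. Note that $M(0)=I$, $M'(\tau)=e^{A\tau}A_c$ and $\|M(\tau)\|\le e^{L\tau}$ with $L=\|A\|+\|BK\|$.

For linear and smooth loops we fix an arbitrary $\bar\tau\in(0,\infty)$ and require the inter-event times to lie in $(0,\bar\tau)$. A \emph{schedule} is a finite list $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ of such times. Its \emph{duration} is $\sum_j\tau_j$ and its transition matrix is
\[
P(\boldsymbol\tau)=M(\tau_N)\cdots M(\tau_1).
\]
Let $\mc S$ be the set of these matrices, including $I$, and let $\mc S^\circ$ be the set of invertible ones. A schedule is \emph{regular} if $P(\boldsymbol\tau)$ is invertible and the differential of $P$ at $\boldsymbol\tau$ has rank $n^2$. The set $\mc R$ of transition matrices of regular schedules is open. It is preserved by left and right multiplication by $\mc S^\circ$, so it is a semigroup.

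Eigenvalues are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The compound $\wedge^rP$ is the matrix of $r\times r$ minors of $P$. Its eigenvalues are the products $\lambda_{i_1}\cdots\lambda_{i_r}$ with $i_1<\dots<i_r$. For $X\in\R^{n\times r}$ put $\vol X=\det(X^\top X)^{1/2}$.

\begin{defn}
For $1\le r\le n$, the loop has the \emph{Perron property of order $r$} if, for every $P\in\mc S$, the spectral radius of $\wedge^rP$ is an eigenvalue of $\wedge^rP$.
\end{defn}

Positive systems have this property with $r=1$, and for $r=n$ it says that $d\ge0$. If some $P\in\mc S$ has its eigenvalues close to a positive multiple of $(-2,1,\dots,1)$, then the property fails for every $r$, because all dominant eigenvalues of $\wedge^rP$ have negative real part.

\subsection{Control Objective}
The results on linear loops use two assumptions.

\begin{ass}\label{ass_irr}
$A_c$ is invertible, and $A$ and $BK$ have no common invariant subspace other than $\{0\}$ and $\R^n$.
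\end{ass}

\begin{ass}\label{ass_simple}
The zeros of $d$ in $(0,\bar\tau)$, if there are any, are simple, and $d(\bar\tau)\ne0$.
\end{ass}

\begin{rem}
Invertibility of $A_c$ is necessary for FTS, since the vectors in its kernel are equilibria under every schedule. For a single input, the rest of Assumption~\ref{ass_irr} holds when $(A,B)$ is controllable and $(K,A)$ is observable. Reducible loops are covered in Remark~\ref{rem_red}.

For any $A$, $B$ and $\bar\tau$, Assumption~\ref{ass_simple} holds for almost every $K$. Indeed, $d(\tau)=\det e^{A\tau}\det(I+K\Phi(\tau))$ with $\Phi(\tau)=\int_0^\tau e^{-As}B\,ds$. Since $\Phi$ is injective on $\ker(I+K\Phi)$, the map $K\mapsto I+K\Phi$ is transversal to each manifold of matrices of fixed rank. By parametric transversality, for almost every $K$ the curve $\tau\mapsto I+K\Phi(\tau)$ meets the singular matrices only at corank one, and does so transversally. Also, $d(\bar\tau)$ is a nonzero polynomial in $K$.
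\end{rem}

We address the following problems.

\textbf{Problem 1:} Decide, for a given plant and feedback, whether some Zeno-free mechanism makes the loop FTS.

\textbf{Problem 2:} Determine how much DoS such a mechanism tolerates, and what an attacker can achieve through timing in the same loop.

\section{Event-triggered Mechanism}\label{sec_mech}
\subsection{Linear Loops}
Let $\tau^*$ be a simple zero of $d$. Jacobi's formula $d'=\operatorname{tr}(M'\adj M)$ shows that $M(\tau^*)$ has rank $n-1$. Thus $\adj M(\tau^*)=pq^\top$, where $p$ spans $\ker M(\tau^*)$ and $q^\top M(\tau^*)=0$. Moreover,
\begin{equation}\label{eq_cross}
q^\top M'(\tau^*)p=d'(\tau^*)\neq0,\qquad\text{so that}\qquad M'(\tau^*)p\notin\im M(\tau^*).
\end{equation}
The first lemma shows that one such zero gives the sampling instants $n^2$ independent degrees of freedom.

\begin{lem}\label{lem_reg}
Under Assumptions~\ref{ass_irr} and~\ref{ass_simple}, if $d$ has a zero in $(0,\bar\tau)$, then $\mc R\ne\emptyset$.
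\end{lem}
\begin{proof}
We begin with the usual maximal-rank argument, as in \cite{js}. Put $Y(\tau)=M'(\tau)M(\tau)^{-1}$. For a schedule with invertible transition matrix $P$, let $E(P)$ be the span of the matrices
\[
(\partial_{\tau_j}P)P^{-1}=R_jY(\tau_j)R_j^{-1},\qquad R_j=M(\tau_N)\cdots M(\tau_{j+1}),
\]
where the dependence on the schedule is left implicit. Concatenation gives $E(PQ)=E(P)+PE(Q)P^{-1}$. If $E(P)$ has maximal dimension, then $P^{-1}E(P)P$ contains every $E(Q)$. It therefore contains
\[
\mathfrak g=\operatorname{span}\{RY(\tau)R^{-1}:\ R\in\mc S^\circ,\ \tau\in(0,\bar\tau),\ d(\tau)\neq0\}.
\]
It suffices to prove that $\mathfrak g=\R^{n\times n}$.

Conjugation by an element of $\mc S^\circ$ maps $\mathfrak g$ into itself, hence onto itself. Differentiating $M(\tau)\mathfrak gM(\tau)^{-1}=\mathfrak g$ gives $[Y(\tau),\mathfrak g]\subset\mathfrak g$, and conjugating this inclusion shows that $\mathfrak g$ is a Lie algebra. A subspace invariant under $\mathfrak g$ is invariant under $M(\tau)$ for small $\tau$, because $M'=YM$. It is then invariant under $M'(0)=A_c$ and $M''(0)=AA_c$, hence under $A$ and $BK$. So $\mathfrak g$ acts irreducibly. Furthermore, $\mathfrak g$ contains
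\[
\Pi=\lim_{\tau\to\tau^*}(\tau-\tau^*)Y(\tau)=M'(\tau^*)pq^\top/d'(\tau^*),
\]
which has rank one and trace one by \eqref{eq_cross}.

Choose a basis in which $\Pi=e_1e_1^\top$, and let $H=\operatorname{span}(e_2,\dots,e_n)$. The eigenspaces of $[\Pi,\cdot\,]$ split $\mathfrak g$ into $\{ve_1^\top:v\in U\}$, $\{e_1w^\top:w\in U'\}$ and a block diagonal part $\mathfrak g_0$, where $U,U'\subset H$. Taking brackets shows that $\mathfrak g_0U\subset U$. Hence $\R e_1+U$ is invariant under $\mathfrak g$, and $U=H$. The same argument for the transposed algebra gives $U'=H$. Finally, $[e_ie_1^\top,e_1e_j^\top]=e_ie_j^\top-\delta_{ij}\Pi$ for $i,j\ge2$.
\end{proof}

Call a matrix \emph{split} if its eigenvalues are positive and distinct. The next lemma follows the ideas of \cite{sm,smt}.

\begin{lem}\label{lem_open}
Every nonempty open semigroup $S$ of invertible $n\times n$ matrices contains a split matrix. Suppose in addition that, for each $r<n$, some $h\in S$ has $|\lambda_r(h)|=|\lambda_{r+1}(h)|$. If $S$ contains a matrix with $|\det|<1$, then $cI\in S$ for some $c\in(0,1)$. If it contains one with $|\det|>1$, then $cI\in S$ for some $c>1$.
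\end{lem}
\begin{proof}
\emph{Step 1.} For each $h\in S$ there are $m\ge1$ and a diagonalizable element of $S$ with eigenvalues $|\lambda_i(h)|^m$. To see this, put $h$ in real Schur form and group equal real eigenvalues into $2\times2$ diagonal blocks, leaving at most one copy of each. Perturb every $2\times2$ diagonal block slightly, keeping its determinant, so that its eigenvalues become nonreal, have arguments in $\pi\mathbb Q$, and differ from those of the other blocks. The result lies in $S$ and has simple spectrum, and a suitable power of it has positive eigenvalues. A further small perturbation makes this power split.

\emph{Step 2.} We show that $S$ acts transitively on complete flags $F_1\subset\dots\subset F_n=\R^n$. Let $C$ be the set of flags to which every flag can be mapped by some element of $S$. Then $SC\subset C$.

Let $g\in S$ be split, and let $\xi$ be the flag of its dominant eigenspaces. The powers of $g$ attract an open dense set of flags to $\xi$. For any flag $\zeta$ the set $S\zeta$ is open, so $g^jh\zeta\to\xi$ for some $h\in S$. For large $j$ there is a matrix $Q$ close to $I$ with $(Qg)g^jh\zeta=\xi$, and $Qg\in S$. Thus $\xi\in C$.

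Call \emph{$r$-pencil} the set of flags obtained from a given one by varying $F_r$ only. By the hypothesis and Step~1, $S$ contains a diagonalizable matrix with positive eigenvalues and $\lambda_r=\lambda_{r+1}$. We may replace the corresponding two eigenvectors by any basis of their span, and then separate all eigenvalues slightly. This shows that $C$ contains a whole $r$-pencil. Given $\xi\in C$, some $h\in S$ maps a member of that pencil to $\xi$, so $C$ also contains the $r$-pencil through $\xi$. Any two flags are adapted to two orderings of a common basis, and are therefore joined by a finite chain of pencils. Hence $C$ contains all flags.

\emph{Step 3.} By Step~1, take a split $g\in S$ with $\det g$ on the required side of $1$. Work in its eigenbasis, with standard flag $\xi$, and let $Z$ be the cyclic permutation matrix. For $0\le i<n$ choose $h_i,h_i'\in S$ with $h_i\xi=Z^i\xi$ and $h_i'Z^i\xi=\xi$. The matrices $Z^{-i}h_i$ and $h_i'Z^i$ are upper triangular. Hence $\prod_i h_i'g^jh_i$ is upper triangular with diagonal $(\det g)^jD$, where $D$ is invertible and independent of $j$. In the factor $i=0$ replace $g$ by $g|D|^{-1/j}$, which belongs to $S$ for large $j$. All eigenvalues of the product now have modulus $(\det g)^j$, and Step~1 yields the required scalar matrix.
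\end{proof}

The next lemma treats the case in which the hypothesis of Lemma~\ref{lem_open} fails. Its point is that a sign survives the passage through the singular matrices $M(\tau^*)$, and that this sign keeps an open set of states away from their kernels.

\begin{lem}\label{lem_gap}
In the setting of Lemma~\ref{lem_reg}, suppose that for some $r<n$ every $h\in\mc R$ has $|\lambda_r(h)|>|\lambda_{r+1}(h)|$. Then the loop has the Perron property of order $r$. Moreover, there are $\gamma>0$ and a nonempty open set $\mc O_1\subset\R^{n\times r}$ of matrices of rank $r$ such that
\begin{equation}\label{eq_vol}
\vol(PV)\ge e^{-\gamma t}\vol V
\end{equation}
for all $V\in\mc O_1$ and every schedule of duration $t$ with transition matrix $P$.
\end{lem}
\begin{proof}
\emph{Step 1: a minor that does not vanish on $\mc S^\circ$.} By the gap, $\Lambda(h)=\lambda_1(h)\cdots\lambda_r(h)$ is real, nonzero and continuous on $\mc R$. Take a split $g\in\mc R$. Let the columns of $V_0$ and the rows of $W_0$ be its $r$ dominant right and left eigenvectors, with $W_0V_0=I$. As $j\to\infty$, the matrix $\wedge^r(hg^j)/\Lambda(g)^j$ tends to a rank-one matrix with trace $\det(W_0hV_0)$. Therefore
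\[
\Lambda(hg^j)/\Lambda(g)^j\to\det(W_0hV_0),\qquad h\in\mc R.
\]
In the eigenbasis of $g$, the right side is a minor of $h$. It is a nonconstant harmonic polynomial, so it takes both signs near each of its zeros. If it vanished in $\mc R$, then for large $j$ the function $h\mapsto\Lambda(hg^j)$ would change sign on a ball contained in $\mc R$, which is impossible. For $Q\in\mc S^\circ$ we have $Qg\in\mc R$, so $\det(W_0QV_0)\ne0$.

The same applies to all conjugates of $g$ close to $g$. Hence there are open neighborhoods $\mc O_1$ of $V_0$ and $\mc O_2$ of $W_0$ such that
\begin{equation}\label{eq_nonzero}
\det(WV)>0,\qquad \det(WQV)\neq0\qquad(V\in\mc O_1,\ W\in\mc O_2,\ Q\in\mc S^\circ).
\end{equation}

\emph{Step 2: its sign is constant.} Suppose that $Q\in\mc S^\circ$ satisfies $\det(WQV)>0$ on $\mc O_1\times\mc O_2$, and put $\phi(\tau)=\det(WM(\tau)QV)$. By \eqref{eq_nonzero}, $\phi$ can vanish in $[0,\bar\tau)$ only at the finitely many zeros of $d$. At such a zero, $M(\tau^*)Q$ has rank $n-1\ge r$, so $\phi(\tau^*)$ is a nonzero polynomial in $(V,W)$. For a dense set of pairs $(V,W)$, the function $\phi$ thus has no zero and is positive. By continuity $\phi\ge0$ for all pairs, with strict inequality where $d\neq0$. Induction on the number of factors, followed by the density of $\mc S^\circ$ in $\mc S$, gives
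\begin{equation}\label{eq_sign}
\det(WPV)\ge0\qquad(V\in\mc O_1,\ W\in\mc O_2,\ P\in\mc S).
\end{equation}

\emph{Step 3: the Perron property.} Fix $P\in\mc S$ and let $\varrho$ be the spectral radius of $\wedge^rP$. We may assume $\varrho>0$. The vectors $\wedge^rV$ with $V\in\mc O_1$ span $\wedge^r\R^n$, and the covectors $\wedge^rW$ with $W\in\mc O_2$ span its dual. So for some pair the numbers
\[
a_j=\det(WP^jV)=(\wedge^rW)(\wedge^rP)^j(\wedge^rV)
\]
satisfy $\limsup|a_j|^{1/j}=\varrho$. They are nonnegative by \eqref{eq_sign}. By Pringsheim's theorem, the rational function $\sum_ja_jz^j$ has a pole at $1/\varrho$. Hence $\varrho$ is an eigenvalue of $\wedge^rP$.

\emph{Step 4: the volume bound.} Let $\mc C$ be the compact set of matrices $X\in\R^{n\times r}$ with orthonormal columns such that $\det(WPX)\ge0$ for all $W\in\mc O_2$ and $P\in\mc S$. We claim that $M(\tau)X$ has rank $r$ for all $X\in\mc C$ and $\tau\in[0,\bar\tau]$.

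Otherwise $\tau$ is a zero $\tau^*\in(0,\bar\tau)$ of $d$, and $\im X$ has a basis $p,x_2,\dots,x_r$. Then, for a constant $b\ne0$,
\[
\det(WM(\tau^*+s)X)=b\,s\det\big(W\,[\,M'(\tau^*)p,\ M(\tau^*)x_2,\dots,M(\tau^*)x_r\,]\big)+O(s^2).
\]
The bracketed matrix has rank $r$ by \eqref{eq_cross}. For some $W\in\mc O_2$ the left side therefore changes sign at $s=0$. This contradicts $X\in\mc C$ and proves the claim.

By compactness and $M(\tau)=I+O(\tau)$, there is $\gamma>0$ with $\vol(M(\tau)X)\ge e^{-\gamma\tau}$ on $[0,\bar\tau]\times\mc C$. For $\tau<\bar\tau$, the Gram--Schmidt orthonormalization of $M(\tau)X$ lies again in $\mc C$. So does that of each $V\in\mc O_1$, by \eqref{eq_sign}. Multiplying the one-step bounds gives \eqref{eq_vol}.
\end{proof}

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{ass_irr} and~\ref{ass_simple}, exactly one of the following holds.
\begin{itemize}
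\item Case (I): For every $G\in\R^{n\times n}$ and every sufficiently small $c>0$, the matrix $cG$ belongs to $\mc S$, and it belongs to $\mc R$ if $G$ is invertible. In particular $0\in\mc S$. If $|d(\tau)|>1$ for some $\tau\in(0,\bar\tau)$, this holds for every $c>0$, so that $\mc S=\R^{n\times n}$.
\item Case (II): The loop has the Perron property of some order. Moreover, there are $\Gamma>0$ and a nonempty open cone of initial states from which, under every mechanism,
\begin{equation}\label{eq_slow}
\|x(t)\|\ge e^{-\Gamma t}\|x(0)\|
\end{equation}
as long as the solution is defined.
\end{itemize}
Consequently, Case (I) holds if and only if the Perron property fails for every $r=1,\dots,n$.
\end{theorem}
\begin{proof}
Suppose first that $d$ has no zero in $(0,\bar\tau)$. Then $d(\tau)\ge e^{-\gamma\tau}$ on $[0,\bar\tau]$ for some $\gamma>0$, so the Perron property and \eqref{eq_vol} hold with $r=n$. If $d$ has a zero and the gap condition of Lemma~\ref{lem_gap} holds, they hold with some $r<n$. In both situations, let $x$ be a unit vector in the range of some $V\in\mc O_1$, and complete it to an orthonormal basis of that range. Hadamard's inequality gives $e^{-\gamma t}\le\|Px\|e^{(r-1)Lt}$. This is \eqref{eq_slow} at the sampling instants. Truncating the last interval gives it at intermediate times, and continuity gives it at an accumulation time. Thus Case (II) holds.

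In the remaining situation, $d$ has a zero and $S=\mc R$ satisfies the hypothesis of Lemma~\ref{lem_open}. Since $d$ takes arbitrarily small nonzero values of both signs, $\mc R$ contains a matrix with $|\det|<1$ and a matrix with negative determinant. The set $\Sigma=\{c>0:cI\in\mc R\}$ is then an open multiplicative semigroup that meets $(0,1)$, so it contains an interval $(0,\varepsilon)$. If $|d|>1$ somewhere, then $\Sigma$ also meets $(1,\infty)$, and hence $\Sigma=(0,\infty)$.

The positive multiples of elements of $\mc R$ form an open semigroup containing $I$. It contains the connected group of matrices with positive determinant. It also contains a matrix with negative determinant, and so it contains every invertible matrix. Multiplication by the scalars in $\Sigma$ proves Case (I) for invertible $G$. A singular $G$ is a product of matrices of rank $n-1$, each of the form $G_1M(\tau^*)G_2$ with $G_1,G_2$ invertible. This proves Case (I) for all $G$.

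Finally, in Case (I) a positive multiple of $\diag(-2,1,\dots,1)$ lies in $\mc S$, which excludes every Perron property.
\end{proof}

Thus the spectrum of a single transition matrix can certify that all matrices are attainable. This happens for every plant under high-gain output feedback of relative degree one, whether or not the continuous loop is stable.

\begin{cor}\label{cor_gain}
Let $(A,B,C)$ be a controllable and observable single-input single-output system with $CB=1$. For all sufficiently large $k$, the loop with $K=-kC$ and $\bar\tau=4/k$ has $\mc S=\R^{n\times n}$.
\end{cor}
\begin{proof}
By minimality, $\det A$ and $C(\adj A)B$ do not both vanish. Hence $A_c$ is invertible for large $k$, and Assumption~\ref{ass_irr} holds. As $k\to\infty$, $M(s/k)\to I-sBC$ and $d(s/k)\to1-s$ in $C^1([0,4])$, which gives Assumption~\ref{ass_simple}. The eigenvalues of $M(3/k)$ tend to $(-2,1,\dots,1)$. So no Perron property holds, and $|d(3/k)|>1$.
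\end{proof}

\begin{rem}\label{rem_red}
For any linear loop, a Zeno-free FTS mechanism exists if and only if $0\in\mc S$. For necessity, choose $P_1\in\mc S$ annihilating $e_1$, then $P_2\in\mc S$ annihilating $P_1e_2$, and so on. Now let $A_c$ be invertible and let Assumption~\ref{ass_simple} hold, but allow common invariant subspaces. Put $A$ and $BK$ in common block triangular form with irreducible diagonal blocks, to each of which Theorem~\ref{thm_main} applies. Then $0\in\mc S$ if and only if every block is in Case (I), because concatenating schedules that annihilate the individual blocks gives a nilpotent matrix. This answers Problem~1 for every linear plant and every gain satisfying Assumption~\ref{ass_simple}.
\end{rem}

\subsection{Smooth Nonlinear Loops}
\begin{theorem}\label{thm_smooth}
Let $f$ and $\psi$ be $C^1$, and let the linearization of \eqref{eq_loop} at the origin satisfy Assumptions~\ref{ass_irr} and~\ref{ass_simple}. The following are equivalent:
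\begin{enumerate}
\item[(a)] some mechanism, possibly a Zeno one, makes the loop FTS;
\item[(b)] some mechanism makes the loop FTS with a bounded number of transmissions and a positive minimum inter-event time, both uniform near the origin;
\item[(c)] the linearization is in Case (I).
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar x$ be the solution of the linearized loop with the same initial state and sampling instants as $x$. For fixed $T$, Gronwall's inequality applied to running maxima gives
\begin{equation}\label{eq_lin}
\sup_{t\le T}\|x(t)\|=O(\|x(0)\|),\qquad \sup_{t\le T}\|x(t)-\bar x(t)\|=o(\|x(0)\|),
\end{equation}
uniformly over all choices of instants. In Case (II), \eqref{eq_slow} and \eqref{eq_lin} show that small states in the cone cannot reach the origin by time $T$. So (a) implies (c). Clearly (b) implies (a).

Assume (c). Then $d$ has a zero $\tau^*$. Given a unit vector $y$, Theorem~\ref{thm_main} provides a regular schedule with $P(\boldsymbol\tau)y\in\ker M(\tau^*)$. The map $(\boldsymbol\tau,\tau)\mapsto M(\tau)P(\boldsymbol\tau)y$ vanishes at this schedule and $\tau=\tau^*$. Its differential there is onto, since variations of $\boldsymbol\tau$ give $\im M(\tau^*)$ and \eqref{eq_cross} gives the missing direction. On a small $n$-dimensional disc of schedules, the map therefore has degree $\pm1$ about zero. By \eqref{eq_lin}, so does the nonlinear endpoint map from $\varepsilon y'$, for all small $\varepsilon>0$ and all $y'$ near $y$. Hence some schedule in this disc steers $\varepsilon y'$ to the origin, where a last sample is taken. Finitely many discs serve the whole unit sphere, which gives the uniform bounds. Lyapunov stability follows from \eqref{eq_lin}.
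\end{proof}

\subsection{Non-Lipschitz Homogeneous Feedback}
The usual finite-time controllers have no linearization. For $n\ge2$, consider
\begin{equation}\label{eq_chain}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=\varphi(x)+u,\qquad u(t)=k\psi(x(t_j)),
\end{equation}
with $k>0$. For $\nu\ge0$ put $r_i=1+(n+1-i)\nu$, $\delta_sx=(s^{r_i}x_i)_i$ and $|x|_\nu=\max_i|x_i|^{1/r_i}$. We call $\psi$ \emph{homogeneous} if it is continuous and $\psi(\delta_sx)=s\psi(x)$ for all $s>0$. In that case, if $x(t)$ solves \eqref{eq_chain}, then $\delta_s^{-1}x(s^\nu t)$ solves it with rescaled instants and with the drift $\varphi_s=s^{-1}\varphi\circ\delta_s$.

\begin{ass}\label{ass_hom}
The feedback $\psi$ is homogeneous with $\nu>0$, and satisfies $\psi(\pm e_1)\ne0$ and $\psi(e_n)<0<\psi(-e_n)$. The drift $\varphi$ is continuous, $\varphi(x)=o(|x|_\nu)$ as $x\to0$, and solutions for constant inputs are unique in forward time.
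\end{ass}

The feedbacks $-\sum_ik_i\sgn(x_i)|x_i|^{1/r_i}$ with $k_i>0$ of \cite{bb05} qualify, as does every locally Lipschitz drift with $\varphi(0)=0$. Under Assumption~\ref{ass_hom}, $\varphi_s\to0$ locally uniformly as $s\to0$.

\begin{lem}\label{lem_hold}
Let $\varphi=0$, and let $\psi$ be homogeneous with $\psi(\pm e_1)\neq0$. If the input sampled at $x(0)\ne0$ is held forever, then $s(t)=|x(t)|_\nu\to\infty$, the point $\delta_{s(t)}^{-1}x(t)$ tends to $e_1$ or $-e_1$, and $x_1x_2>0$ for large $t$.
\end{lem}
\begin{proof}
The function $x_1(t)$ is a nonzero polynomial of degree $m\le n$. If $m=0$, then $x(0)$ lies on the first axis and $\psi(x(0))=0$, which is excluded. So $m\geq1$. It remains to note that $(m-i+1)/r_i<m/r_1$ for $i\ge2$, because $m\nu<r_1$.
\end{proof}

\begin{theorem}\label{thm_hom}
Under Assumption~\ref{ass_hom}, for every sufficiently large $k$ there are $N,R,\rho>0$ with the following property. If $0<|x|_\nu\le\rho$ and $|y|_\nu\le2|x|_\nu$, then some schedule with at most $N$ intervals steers \eqref{eq_chain} from $x$ to $y$, in time at most $R|x|_\nu^\nu$ and within the set $\{|\cdot|_\nu\le R|x|_\nu\}$. In particular, some mechanism makes the loop FTS with at most $N+1$ transmissions. If $\varphi=0$, one can take $\rho=\infty$.
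\end{theorem}
\begin{proof}
Put $c_0=\frac12\min|\psi(\pm e_1)|$. Steps 1--3 treat a normalized problem, in which
\[
|x|_\nu=1,\qquad |\psi(x)|\ge c_0,\qquad |y|_\nu\le1,
\]
and $|\varphi|\le1$ on the compact region used below. Write the state as $(z,v)$ with $v=x_n$. Then $\dot z=Jz+bv$ with $(J,b)$ controllable. Write $y=(z^*,v^*)$. The idea is to make $v$ a fast sawtooth whose local mean steers $z$.

\emph{Step 1: reference motions.} Let $D\subset\R^{n-1}$ be a closed ball containing the unit neighborhood of $e^{-Jt}z^*$ for all $t\in[0,1]$ and all admissible targets. For $\zeta\in D$ choose an input $w$ that steers $\dot{\bar z}=J\bar z+bw$ from $z(0)$ to $\zeta$ at time $1$. Using the controllability Gramian with weight $1-t$, we can take $w$ Lipschitz, zero for $t\ge1$, and linear in $(z(0),\zeta)$. There are uniform bounds $|w|\le\bar w$, with $\bar w\ge1$, and $\|\bar z\|\le\bar Z-1$ on $[0,2]$. By homogeneity and continuity at $\pm e_n$, we can fix $a\ge100\bar w$ such that
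\begin{equation}\label{eq_ratio}
0.95\le\frac{\psi(z,\pm a+\omega)}{\psi(0,\pm a)}\le1.05\qquad\text{for }\|z\|\le\bar Z,\ |\omega|\le\bar w.
\end{equation}
None of these choices depends on $k$.

\emph{Step 2: the sawtooth.} Let $\sigma=\sgn\psi(x)$. Define $t_1,\dots,t_m$ as the successive first times at which
\[
v(t_1)=\sigma a,\qquad v(t_{j+1})=(-1)^j\sigma a+w(t_j)\ \ (1\le j\le m-2),\qquad v(t_m)=v^*.
\]
Let $k$ be large. As long as $\|z\|\le\bar Z$, the slope of $v$ on $[t_j,t_{j+1}]$ is $k\psi(x(t_j))+O(1)$. It is of order $k$ and is directed toward the next level, so each interval lasts $O(1/k)$. By \eqref{eq_ratio}, each interval other than the first and the last lasts between $0.9$ and $1.1$ times its nominal value $2a/(k|\psi(0,\pm a)|)$. Choose $m=O(k)$, independently of $\zeta$, so that these nominal values add up to a number in $[1.4,1.5]$. Then $1<t_m<2$.

On each interval, $v$ is within $O(1/k)$ of its linear interpolant. For $2\le j\le m-2$ its mean is therefore $\frac12(w(t_{j-1})+w(t_j))+O(1/k)$, and $\int_{t_j}^{t_{j+1}}(v-w)=O(1/k^2)$. The three remaining intervals, and any incomplete one, contribute $O(1/k)$. Hence $\int_0^t(v-w)=O(1/k)$ on $[0,t_m]$, and integration by parts gives $z-\bar z=O(1/k)$. For large $k$ this prevents $\|z\|$ from reaching $\bar Z$, so the estimates hold on all of $[0,t_m]$.

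\emph{Step 3: exact arrival.} All level crossings are transversal, and forward uniqueness gives continuous dependence of solutions. So $t_m$ and $z(t_m)$ are continuous in $\zeta$. Since $\bar z(t_m)=e^{J(t_m-1)}\zeta$, the map
\[
\zeta\mapsto\zeta-e^{-J(t_m-1)}\big(z(t_m)-z^*\big)=e^{-J(t_m-1)}z^*+O(1/k)
\]
sends $D$ into itself for large $k$. By Brouwer's theorem it has a fixed point, and at that point $x(t_m)=y$. All bounds are uniform in $x$ and $y$.

\emph{Step 4: general states.} Fix such a $k$. Rescale the initial state to $|x|_\nu=1$, which makes the drift as small as we wish if $\rho$ is small. For zero drift, Lemma~\ref{lem_hold} gives a holding time after which the state $x'$ satisfies $|x'|_\nu>2$ and $|\psi(x')|>c_0|x'|_\nu$. These inequalities persist for nearby initial states and small drifts. By compactness, finitely many holding times serve all $x$ with $|x|_\nu=1$. Rescaling again by $|x'|_\nu$ leads to the normalized problem. Undoing both scalings gives the stated bounds. For FTS, take $y=0$ and sample once more on arrival.
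\end{proof}

Some condition on the gain is unavoidable. In the plane it can be found exactly. No upper bound on the inter-event times is imposed in the next theorem.

\begin{theorem}\label{thm_plane}
Let $n=2$, $\varphi=0$ and $k=1$. Let $\psi$ be odd and homogeneous with $\nu\ge0$, and let $\psi(e_1)<0$. A Zeno-free mechanism making \eqref{eq_chain} FTS exists if and only if
\begin{equation}\label{eq_land}
\psi(\tau^2/2,-\tau)\ge1\quad\text{for some }\tau>0.
\end{equation}
If \eqref{eq_land} holds, four transmissions suffice from every state. If it fails, no nonzero state reaches the origin with finitely many transmissions.
\end{theorem}
\begin{proof}
Suppose that a nonzero solution reaches the origin with finitely many transmissions. The last sample before the first arrival is taken at $u(\tau^2/2,-\tau)$, where $\tau>0$ and $u\ne0$ is the held input. By oddness and scaling we may take $u=1$, and then $\psi(\tau^2/2,-\tau)=1$.

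Conversely, \eqref{eq_land} and $\psi(0)=0$ give a point $x^*=(\tau^2/2,-\tau)$ with $\psi(x^*)=1$. A sample taken anywhere on the curve $\{\delta_sx^*:s>0\}$ leads to the origin. This curve is a level set of $|x_2|^{r_1}/x_1^{r_2}$ in the quadrant $x_2<0<x_1$. From any nonzero state, hold the first sample until, up to a change of sign, $x_1,x_2>0$ and $\psi(x)<0$. This is possible by Lemma~\ref{lem_hold}. Take the second sample there. The resulting parabola runs through the quadrant from the positive $x_1$-axis to the negative $x_2$-axis, so it meets the curve. Take the third sample on the curve and the fourth at the origin. Times and excursions are bounded on the compact set $\{|x|_\nu=1\}$, and scaling gives FTS.
\end{proof}

\section{Finite-Time Stability under Denial-of-Service}\label{sec_dos}
During a DoS interval transmissions fail and the actuator keeps its value, which is zero before the first success. Let $N_D(t)$ be the number of DoS intervals that start in $[0,t)$, and let $|\Xi(t)|$ be the denied time in $[0,t)$. We use the attack model of \cite{dt16,dm}.

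\begin{ass}\label{ass_dos}
There are $\eta,\kappa\ge0$, $\tau_D>0$ and $\theta>1$ such that $N_D(t)\le\eta+t/\tau_D$ and $|\Xi(t)|\le\kappa+t/\theta$ for all $t\ge0$.
\end{ass}

Transmissions are assumed to be acknowledged, and the mechanism is extended as follows. It follows its current schedule as long as transmissions succeed. After a failure it retries every $\overline\Delta$ time units. At the first success it starts a new schedule from the current state.

\begin{theorem}\label{thm_dos}
Let Assumption~\ref{ass_dos} hold. Consider a linear loop with $0\in\mc S$, a loop satisfying Theorem~\ref{thm_smooth}(c), or a loop as in Theorem~\ref{thm_hom}. Let $T_s$ bound the duration of its schedules near the origin, and put $\ell=T_s+\overline\Delta$. If $1/\theta+\ell/\tau_D<1$, then the extended mechanism makes the loop FTS, uniformly over the attacks, with settling time at most
\[
T^*=\frac{\kappa+(\eta+1)\ell}{1-1/\theta-\ell/\tau_D}.
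\]
For a linear loop the result is global. For the loop of Theorem~\ref{thm_hom}, local FTS holds whenever $1/\theta+\overline\Delta/\tau_D<1$.
\end{theorem}
\begin{proof}
At the start of a DoS-free interval, either an undisturbed schedule is running or a new one starts within $\overline\Delta$. So the state comes to rest in any free interval longer than $\ell$. The free part of $[0,t)$ has at most $N_D(t)+1$ components. If none of them is longer than $\ell$, then $t-\kappa-t/\theta\le(\eta+t/\tau_D+1)\ell$, that is, $t\le T^*$.

It remains to show that small initial states stay small up to time $T^*+1$. This gives Lyapunov stability and keeps the local schedules available. For linear and smooth loops it follows from the first bound in \eqref{eq_lin}, which holds for arbitrary holding times. For \eqref{eq_chain}, successive restarts are caused by distinct DoS intervals, so their number is bounded. Each schedule enlarges $|x|_\nu$ by at most the factor $R$. Each outage of bounded length keeps a small state with a small held input small, by continuous dependence at the zero solution. Composing these boundedly many estimates proves the claim. Finally, for \eqref{eq_chain} the bound $T_s$ can be made arbitrarily small by shrinking the neighborhood.
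\end{proof}

We now give the choice of instants to the attacker. Consider a linear loop that applies $u=Kx$ continuously whenever the link is available, and holds its last value during DoS.

\begin{theorem}\label{thm_attack}
Under Assumptions~\ref{ass_irr} and~\ref{ass_simple}, the following are equivalent:
\begin{enumerate}
\item[(a)] some mechanism makes the linear loop FTS;
\item[(b)] for every invertible $G$ there are $c>0$, $T>0$ and a DoS signal, made of finitely many separated intervals shorter than $\bar\tau$, such that $x(T)=cGx(0)$ for all $x(0)$.
\end{enumerate}
If these hold and $|d(\tau)|>1$ for some $\tau\in(0,\bar\tau)$, one can take $c=1$. Jamming alone then moves any known nonzero state to any chosen nonzero state.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm_smooth}, (a) is equivalent to Case (I). In Case (I), $cG$ is the transition matrix of a regular schedule, and $c=1$ is allowed under the determinant condition. DoS intervals of lengths $\tau_1,\dots,\tau_N$, each preceded by a free interval of length $\varepsilon$, produce the transition matrix
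\[
M(\tau_N)e^{A_c\varepsilon}\cdots M(\tau_1)e^{A_c\varepsilon}.
\]
At $\varepsilon=0$ this equals $cG$ and has rank $n^2$ in $\boldsymbol\tau$. By the implicit function theorem, it equals $cG$ for small $\varepsilon>0$ and slightly adjusted lengths.

Conversely, $e^{A_ct}=\lim_jM(t/j)^j$, so the transition matrices of the attacks in (b) lie in the closure of $\mc S$. A Perron property passes to this closure. Taking $G=\diag(-2,1,\dots,1)$ therefore excludes Case (II).
\end{proof}

\begin{rem}
The attack in (b) uses the model but no measurement. Since it is finite, it satisfies Assumption~\ref{ass_dos} for any $\theta$ and $\tau_D$ once $\kappa$ and $\eta$ are large enough. Theorem~\ref{thm_hom} has a similar reading for a jammer that lets single packets through at instants of its choice. By doubling $|x|_\nu$ repeatedly, it moves an arbitrarily small nonzero state to any $y$ with $|x|_\nu\le|y|_\nu\le\rho$. The times form a geometric series, so the attack lasts $O(|y|_\nu^\nu)$ however small the initial state is.
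\end{rem}

\section{Worked Examples}\label{sec_ex}
Consider first the double integrator with $u=-k_1x_1-k_2x_2$ and $k_1,k_2>0$. Here $d(\tau)=1-k_2\tau+k_1\tau^2/2$, and \eqref{eq_land} becomes $k_2^2\ge2k_1$. A PD loop thus admits a Zeno-free finite-time trigger exactly when its damping ratio is at least $1/\sqrt2$. For $k_1=2$ and $k_2=5/2$,
\[
M(\tfrac12)=\frac1{16}\begin{bmatrix}3\\-4\end{bmatrix}\begin{bmatrix}4&1\end{bmatrix},\qquad
M(2)=-\begin{bmatrix}3\\4\end{bmatrix}\begin{bmatrix}1&1\end{bmatrix},\qquad
\begin{bmatrix}1&1\end{bmatrix}M(\tau)\begin{bmatrix}3\\-4\end{bmatrix}=2\tau^2-1.
\]
Hence $M(2)M(1/\sqrt2)M(1/2)=0$. No constant period is deadbeat, since the only singular factors have traces $1/2$ and $-7$. With $\bar\tau=4$, Assumptions~\ref{ass_irr} and~\ref{ass_simple} hold and $d(3)=5/2$. So every $2\times2$ matrix is the transition matrix of a schedule, and Theorem~\ref{thm_attack} applies with $c=1$.

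A singular holding time is not sufficient in general. Let
\[
A=\begin{bmatrix}-1&1\\0&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&0\end{bmatrix}.
\]
The loop is irreducible, $A_c$ is Hurwitz, and $d(\tau)=e^{-3\tau}\big(1-(e^\tau-1)^2/2\big)$ has a simple zero. All entries of $M(\tau)$ are nonnegative, however, so the Perron property of order one holds and the loop is in Case (II).

Finally, take the double integrator with
\[
\psi(x)=-k_1\sgn(x_1)|x_1|^{1/3}-k_2\sgn(x_2)|x_2|^{1/2},
\]
which is homogeneous with $\nu=1$. For all $k_1,k_2>0$ the continuous loop is asymptotically stable, by LaSalle's principle with the energy $\frac34k_1|x_1|^{4/3}+\frac12x_2^2$. It is then FTS by homogeneity \cite{bb05}. With $s=\tau^{1/6}$, the left side of \eqref{eq_land} is $k_2s^3-2^{-1/3}k_1s^4$, whose maximum is $27k_2^4/(128k_1^3)$. A Zeno-free finite-time trigger therefore exists if and only if
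\[
27k_2^4\ge128k_1^3 .
\]
For $k_1=k_2=1$ there is none, whether static, dynamic or self-triggered. For $k_1=1$ and $k_2=3/2$, four transmissions suffice.

\section{Concluding Remarks}\label{sec_con}
For linear loops satisfying Assumptions~\ref{ass_irr} and~\ref{ass_simple}, the sampling instants either assign the whole transition matrix up to a positive factor, or are confined to exponential convergence by a Perron property. This alternative decides whether a finite-time trigger exists, also for smooth loops with such a linearization. It decides at the same time whether a jammer can take over the linear loop. For homogeneous finite-time feedback on integrator chains, Zeno behavior can be removed at high gain under Assumption~\ref{ass_hom}, and it can be unavoidable at low gain.

The results have three limitations. First, exact arrival requires an exact model and exact timing, as in any deadbeat design, and the state may grow before it settles. In the linear case, small errors turn the zero product into a matrix of proportionally small norm, so repeating the schedule still gives fast exponential convergence. Second, Case (I) is certified by finitely many transition matrices, but no bound is given on the length of the schedules, and the Perron property is not claimed to be decidable. Third, for non-Lipschitz feedback of order at least three, only a sufficient condition is proved. Finding the nonlinear counterpart of the Perron obstruction is a natural next problem.

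\end{document}
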